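\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exam}{Example}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\Aut}{\operatorname{Aut}}

\title{Finite Convergent String Rewriting for Tight Diagram Systems\\
and a Class of Wreath Products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
It is an old question whether every finitely generated monoid with a decidable word problem embeds into a monoid presented by a finite convergent string rewriting system. This paper gives a general method for constructing such embeddings. It shows that a finite rewriting system on planar diagrams can be replaced by a finite convergent system on strings with four extra letters, provided that its rules satisfy a shape condition called tightness, its overlaps are joinable, and it terminates in the presence of an extra invertible node. The main application is that if a monoid $M$ has such an embedding, then so does the restricted wreath product $M\wr H$ for every group $H$ that is virtually polycyclic or virtually a subgroup of a braid group. In particular, the question has a positive answer for lamplighter groups, and for free inverse monoids and free metabelian groups of finite rank. The general question is left open.
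\end{abstract}

\section{Introduction}
A finite convergent string rewriting system decides the word problem of the monoid that it presents. Completion searches for such a system, and Kim~\cite{Kim2023} has extended this search to clauses over strings, obtaining a decision procedure whenever saturation halts. However, Squier~\cite{Squier1987} showed that a finitely presented monoid with a decidable word problem need not have a finite convergent presentation. It is then natural to allow auxiliary letters and equations, as long as no new equation between the original strings becomes derivable. This leads to the following question, which goes back to the work of Bauer~\cite{Bauer1985} (see also~\cite{Deiss1992,OttoKobayashi1997}).
\begin{quote}
Does every finitely generated monoid with a decidable word problem embed into a monoid with a finite convergent presentation?
\end{quote}

Wreath products and their submonoids are natural test cases. Their word problems are often easy, while the known necessary conditions for a finite convergent presentation fail. For example, a free inverse monoid of positive rank is not finitely presented~\cite{Schein1975} and is not of type $FP_2$~\cite{GraySteinberg2021}, and already in rank one it has no regular cross-section~\cite{CuttingSolomon2001}.

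The difficulty can be seen in a single family of equations. Think of a pointer on an infinite row of wires. Let $t$ move the pointer up by one wire, let $\bar t$ move it down, and let $a$ and $b$ act on the wire at the pointer. Actions on different wires commute, so we would like to have the rules
\[
a\,t^n\,b\;\rightarrow\; t^n\,b\,\bar t^{\,n}\,a\,t^n \qquad (n\geq 1).
\]
No finite system can see both ends of all these left-hand sides, and the factors $at^n$ and $t^nb$ are both in normal form.

This paper removes the difficulty by changing the way in which the pointer climbs. We add an invertible letter $m$ that merges two wires, and require that the pointer reach a distant action along a periodic string $A_n$ in $m$ and $t$, such as $\cdots mtt\,mtt$. The main rule has roughly the form
\[
\textbf{Ascent:}\qquad u\,y\;\rightarrow\; A_n\,y\,A_n^{-1}\,u ,
\]
where $y$ is an action and $u$ is one of finitely many other strings that climb past $n$ wires. Since $m$ is itself an action, a climb now contains actions at bounded distance from each other. A letter that stands in front of the climb can therefore be detected, and carried through it, by finitely many rules. These rules make strings longer and cannot be oriented by any total reduction ordering (Proposition~\ref{prop:order}). In particular, they are not produced by the length-lexicographic saturation of~\cite{Kim2023}. Their termination is proved by ranking the letters of a string by real numbers.

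The first result (Theorem~\ref{thm:main}) applies this idea to rewriting on planar diagrams whose nodes have at least one input and one output. A diagram rule is \emph{tight} if its left-hand side, read in the standard order, starts at its bottom wire and ends at its top wire. A finite set of tight rules yields a finite convergent string rewriting system if its overlaps are joinable and it terminates on diagrams that may also contain merges and their inverses.

The second result (Theorem~\ref{thm:wreath}) concerns the question above. If $M$ embeds into a monoid with a finite convergent presentation, then so does $M\wr H$, provided that $H$ embeds into a group having a finite subnormal series whose factors are finite or finitely generated free. This covers virtually polycyclic groups, braid groups, and groups that virtually embed into finitely generated right-angled Artin groups. The same statement holds with groups in place of monoids. The question for arbitrary monoids with a decidable word problem is not settled here.

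\section{Preliminaries}\label{sec:prelim}
We use the standard notions of string rewriting~\cite{BookOtto1993}. The empty string is $\lambda$. A system is \emph{convergent} if it is terminating and confluent. A terminating system, over a finite or infinite alphabet, is convergent if all its critical pairs are joinable. A \emph{reduction ordering} is a well-founded ordering on strings that is compatible with concatenation on both sides.

A monoid is an \emph{FC monoid} if it is presented by a finite convergent system over a finite alphabet. An \emph{FC group} is an FC monoid that is a group. Embeddings of monoids preserve the identity. We use three elementary facts.
\begin{itemize}
\item[(S1)] Suppose that an alphabet generates a monoid $D$, that the rules of a terminating system hold in $D$, and that distinct irreducible strings represent distinct elements of $D$. Then the system is convergent and presents $D$.
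\item[(S2)] If a system terminates, then there is no infinite sequence of steps each of which either rewrites a string or deletes its first or last letter.
\item[(S3)] A direct product of finitely many FC monoids is an FC monoid. Finite groups and finitely generated free groups are FC groups.
\end{itemize}

For a monoid $M$ and a group $H$, let $M^{(H)}$ be the monoid of functions $H\rightarrow M$ that take the value $1$ almost everywhere. The group $H$ acts on it by translating the coordinates on the left. The \emph{(restricted) wreath product} is $M\wr H:=M^{(H)}\rtimes H$.

\section{Diagram Rewriting with Strings}\label{sec:diagrams}
\subsection{Tight Diagram Systems}
A \emph{signature} is a finite set $X$ of \emph{nodes}, where each node $x$ has $\alpha(x)\geq 1$ inputs and $\beta(x)\geq 1$ outputs. We add two new nodes and put $Y:=X\cup\{m,\bar m\}$, where
\[
\alpha(m)=\beta(\bar m)=2,\qquad \beta(m)=\alpha(\bar m)=1 .
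\]
For $y\in Y$, let $e(y):=\alpha(y)-\beta(y)$.

A \emph{diagram} is a string of letters $y_i$ with $y\in Y$ and $i\in\Z$. We call $i$ the \emph{index} of $y_i$. The wires are numbered by $\Z$ from bottom to top, and $y_i$ replaces the wires $i,\ldots,i+\alpha(y)-1$ by $\beta(y)$ new wires. The \emph{translate} $w^{+n}$ is obtained by adding $n$ to every index of $w$. The following rules apply to all diagrams.
\begin{align*}
\textbf{Exchange:}\quad & x_i\,y_j\rightarrow y_{j+e(x)}\,x_i \qquad\text{if } j\geq i+\beta(x).\\
\textbf{Dipole:}\quad & m_i\,\bar m_i\rightarrow\lambda,\qquad \bar m_i\,m_i\rightarrow\lambda .
\end{align*}
Exchange says that of two independent nodes the higher one is written first. We denote by $\sim$ the congruence generated by Exchange and Dipole.

A diagram $x^1_{i_1}\cdots x^k_{i_k}$ has \emph{type} $p\rightarrow q$ if the numbers $p_0:=p$ and $p_j:=p_{j-1}-e(x^j)$ satisfy $0\leq i_j\leq p_{j-1}-\alpha(x^j)$ for $1\leq j\leq k$, and $p_k=q$. In other words, it turns the wires $0,\ldots,p-1$ into the wires $0,\ldots,q-1$ and touches no others.

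\begin{defn}\label{defn:tight}
(i) Let $\ell=x^1_{i_1}\cdots x^k_{i_k}$, $k\geq 1$, and $r$ be diagrams with nodes in $X$. The rule $\ell\rightarrow r$ is \emph{tight} if Exchange does not apply to $\ell$, and $\ell$ and $r$ have a common type $p\rightarrow q$ such that
\[
i_1=0\qquad\text{and}\qquad i_k+\beta(x^k)=q .
\]
(ii) Let $R$ be a finite set of tight rules, and let $\rightarrow_R$ be rewriting by their translates. We say that $R$ is \emph{complete} if the following conditions hold.
\begin{itemize}
\item[(C1)] There is no infinite chain $u_0\rightarrow_R v_0\sim u_1\rightarrow_R v_1\sim\cdots$ of diagrams with nodes in $Y$.
\item[(C2)] Every critical pair between two translates of rules in $R$ is joinable by Exchange and $\rightarrow_R$.
\end{itemize}
\end{defn}

The critical pairs in (C2) come from ordinary overlaps of strings, so there are finitely many up to translation. Condition (C1) holds, for instance, if every rule reduces the number of nodes. Every rule of type $1\rightarrow1$ with a nonempty left-hand side is tight if Exchange does not apply to that side. Another tight left-hand side is a pair of nodes in which the top output of the first is the bottom input of the second.

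Until the end of Section~\ref{sec:convergence}, $R$ is a complete set of tight rules. A diagram is \emph{normal} if none of Exchange, Dipole and $\rightarrow_R$ applies to it.

\begin{lem}\label{lem:infinite}
The infinite system consisting of Exchange, Dipole and the translates of $R$ is convergent.
\end{lem}
\begin{proof}
Every diagram has a translate with some type. Exchange preserves the type and the multiset of nodes, so only finitely many diagrams can be reached from a given one by Exchange. Each such step increases the sequence of indices lexicographically, because $j+e(x)\geq i+\alpha(x)>i$. Hence Exchange terminates. Dipole reduces the length, so Exchange and Dipole terminate together. By (C1), the whole system terminates.

Two Exchange rules overlap in $x_iy_jz_k$ with $j\geq i+\beta(x)$ and $k\geq j+\beta(y)$. Both results reduce to $z_{k+e(x)+e(y)}\,y_{j+e(x)}\,x_i$.

If $w$ has type $p\rightarrow q$, then moving a node $z$ past one letter at a time gives
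\begin{align}
z_h\,w&\rightarrow^* w^{+e(z)}\,z_h &&\text{if } h+\beta(z)\leq 0,\label{eq:below}\\
w\,z_h&\rightarrow^* z_{h+p-q}\,w &&\text{if } h\geq q.\label{eq:above}
\end{align}
Let $\ell\rightarrow r$ be a rule in $R$ or a Dipole rule with index $0$. The latter also has the shape required in Definition~\ref{defn:tight}(i). Since Exchange does not apply inside $\ell$, it can overlap $\ell$ only in the first or the last letter. In the first case the overlap is $z_h\ell$ with $h+\beta(z)\leq0$, and both results reduce to $r^{+e(z)}z_h$ by~\eqref{eq:below}. In the second case it is $\ell z_h$ with $h\geq q$, and both results reduce to $z_{h+p-q}\,r$ by~\eqref{eq:above}.

Overlaps between Dipole rules give trivial critical pairs, and Dipole does not overlap a rule in $R$. The remaining critical pairs are joinable by (C2).
\end{proof}

The next lemma says that a merge placed below the first node of a normal diagram cannot destroy that node.

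\begin{lem}\label{lem:first}
Let $w$ be a normal diagram that begins with $y_j$, and let $i<j$. Then the normal form of $m_iw$ begins with $y_{j+1}$.
\end{lem}
\begin{proof}
Write $w=w_1w_2$, where $w_1$ is the longest prefix all of whose indices exceed $i$. Then $w_1$ is nonempty, and Exchange reduces $m_iw$ to $w_1^{+1}m_iw_2$. All indices in $w_1^{+1}$ are at least $i+2$, and the first index of $w_2$, if any, is at most $i$. Hence this diagram is normal unless $w_2=\bar m_iw_3$.

In that case it reduces to $w_1^{+1}w_3$. Since $\bar m_iw_3$ is normal, the first index of $w_3$, if any, is at most $i+1$. In every left-hand side of the system of Lemma~\ref{lem:infinite}, no index is smaller than the first one. Therefore, no left-hand side starts in $w_1^{+1}$ and extends into $w_3$, so $w_1^{+1}w_3$ is normal.
\end{proof}

\subsection{Rewrite Rules}\label{subsec:rules}
We now pass to the finite alphabet $\Sigma:=Y\cup\{t,\bar t\}$. For $n>0$, we write $t^{-n}$ for $\bar t^{\,n}$.

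\begin{defn}
The monoid $D(X,R)$ is generated by $\Sigma$ subject to $t\bar t\approx\bar tt\approx\lambda$, Exchange, Dipole and $R$, where $y_i$ stands for $t^iyt^{-i}$.
\end{defn}

The system of Lemma~\ref{lem:infinite} is invariant under translation, so $D(X,R)$ is the semidirect product of the monoid presented by that system with $\Z$. Thus every element is uniquely of the form $wt^n$ with $w$ a normal diagram and $n\in\Z$.

For a diagram $w=x^1_{i_1}\cdots x^k_{i_k}$ and $n\in\Z$, define the string
\[
[w,n]:=t^{i_1}\,x^1\,t^{i_2-i_1}\,x^2\cdots x^k\,t^{n-i_k},\qquad [\lambda,n]:=t^n .
\]
It represents $wt^n$. We call $[w,n]$ \emph{sorted} if $w$ is normal. Each element of $D(X,R)$ is represented by exactly one sorted string. The \emph{diagram of} a string over $\Sigma$ is its sequence of nodes, each indexed by the number of letters $t$ minus the number of letters $\bar t$ that precede it.

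Extend $e$ additively to $\Sigma^*$ by $e(t):=1$ and $e(\bar t):=-1$. Let $K:=\max\{\beta(y)\mid y\in Y\}$, so $K\geq2$. For $n\geq0$, let $A_n$ be the suffix of length $n$ of the left-infinite string
\[
\cdots m\,t^K\,m\,t^K\,m\,t^K .
\]
Then $e(A_n)=n$. The string $A_n^{-1}$ is obtained by reversing $A_n$ and barring each letter. Define the finite set
\[
\mathcal U:=\{\,tA_K,\ \bar tA_{K+1}\,\}\ \cup\ \bigl(\{\,xA_k\mid x\in Y,\ \beta(x)\leq k\leq\beta(x)+K\,\}\setminus\{mA_K\}\bigr).
\]
Every $u\in\mathcal U$ has $e(u)\geq1$. We denote by $\mathfrak R$ the finite string rewriting system with the following rules.
\begin{align*}
\textbf{Cancellation:}\quad & t\bar t\rightarrow\lambda,\qquad \bar tt\rightarrow\lambda,\qquad m\bar m\rightarrow\lambda,\qquad \bar mm\rightarrow\lambda .\\
\textbf{Ascent:}\quad & u\,y\rightarrow A_n\,y\,A_n^{-1}\,u \qquad\text{if } u\in\mathcal U,\ y\in Y\text{ and } n=e(u).\\
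\textbf{Diagram:}\quad & [\ell,i]\rightarrow[r,i] \qquad\text{if }\ell\rightarrow r\text{ is in }R\text{ and }i\text{ is the last index of }\ell .
\end{align*}

\begin{lem}\label{lem:sound}
Cancellation and Ascent hold in $D(X,\emptyset)$. All rules of $\mathfrak R$ hold in $D(X,R)$.
\end{lem}
\begin{proof}
Only Ascent needs an argument. Call a string $u$ \emph{low} if $e(u'')\geq\beta(x)$ whenever $u=u'xu''$ with $x\in Y$. The equation $a\,y_j=y_{j+e(a)}\,a$ holds for all $j$ if $a\in\{t,\bar t\}$, and for $j\geq\beta(a)$ if $a$ is a node. Hence $uy=y_{e(u)}u$ for every low string $u$. The strings $A_n$ and the members of $\mathcal U$ are low. For $n=e(u)$, we get $A_nyA_n^{-1}=y_n$, and so $uy=A_nyA_n^{-1}u$.
\end{proof}

\begin{exam}
Let $a$ and $b$ be the only nodes in $X$, each with one input and one output, and let $R=\emptyset$. Then $K=2$ and $A_3=mtt$. The node $b$ in $a\,ttt\,b$ is moved in front of $a$ as follows:
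\begin{align*}
a\,ttt\,b&\rightarrow a\,mtt\,b\,\bar t\bar t\bar m\,ttt &&\text{(Ascent with }u=tA_2)\\
&\rightarrow mtt\,b\,\bar t\bar t\bar m\,a\,mtt\,\bar t\bar t\bar m\,ttt &&\text{(Ascent with }u=aA_3)\\
&\rightarrow^* mtt\,b\,\bar t\bar t\bar m\,a\,ttt &&\text{(Cancellation, three times).}
\end{align*}
The last string is irreducible.
\end{exam}

\section{Termination}\label{sec:termination}
We first assign an increasing homeomorphism $\phi_a$ of $\R$ to each letter $a\in\Sigma$. Put $\phi_t(s):=s+1$ and $\phi_{\bar t}(s):=s-1$. For a node $y$, put
\[
\phi_y(s):=\begin{cases}
s&\text{if } s\leq0,\\
s\,\alpha(y)/\beta(y)&\text{if } 0\leq s\leq\beta(y),\\
s+e(y)&\text{if } s\geq\beta(y).
\end{cases}
\]
For $w=a_1\cdots a_k$, let $\phi_w:=\phi_{a_1}\circ\cdots\circ\phi_{a_k}$. The map $\phi_{y_j}$ is the identity on $(-\infty,j]$. If $j\geq i+\beta(x)$, then $\phi_{x_i}$ is the translation by $e(x)$ on $[j,\infty)$, so it conjugates $\phi_{y_j}$ to $\phi_{y_{j+e(x)}}$. Also $\phi_{\bar m}=\phi_m^{-1}$. Therefore, $\phi_w$ depends only on the element of $D(X,\emptyset)$ represented by $w$.

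\begin{defn}
Let $\theta(t):=\theta(m):=1$, $\theta(\bar t):=0$, and $\theta(x):=\alpha(x)-\frac12$ for every node $x\neq m$. Consider an occurrence of a letter $a$ in a string, preceded by the prefix $U$. Its \emph{rank} is $\phi_U(\theta(a))$. Its \emph{marks} are its rank and, if $a$ is a node, the numbers $\phi_U(1),\ldots,\phi_U(\alpha(a)-1)$.
\end{defn}

A \emph{ranked string} is a string in which every occurrence of a letter carries a real number as its rank. For an unranked string $d$, define
\[
\cost(d):=\begin{cases}
0&\text{if $d$ begins with $mt^Ky$ for some node $y$},\\
1&\text{if $d$ does not begin with $m$},\\
2&\text{otherwise}.
\end{cases}
\]
Thus $m$ is cheaper than $t$ exactly when it is followed by $t^K$ and a node.

\begin{defn}\label{defn:decreasing}
A pair $(l,r)$ of ranked strings is \emph{decreasing} if $l=pB$ and $r=p'BZ$, where
\begin{itemize}
\item the ranks in $B$ increase strictly and exceed all ranks in $p$ and $p'$;
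\item either $Z$ is empty, or $B$ is nonempty and its last rank exceeds all ranks in $Z$;
\end{itemize}
and one of the following holds:
\begin{itemize}
\item[(a)] some letter of $p$ has a rank that exceeds all ranks in $p'$;
\item[(b)] $p$ and $p'$ are single letters of equal rank, $B$ is nonempty, and $\cost(pBd)>\cost(p'Bd)$ for every string $d$.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:shape}
Let $l\rightarrow r$ be a Cancellation or Ascent rule. Then $(l,r)$ is decreasing, and every mark in $r$ is a mark in $l$.
\end{lem}
\begin{proof}
For Cancellation, take $p=l$ and let $p'$, $B$ and $Z$ be empty. Now let $l=uy$ and $r=A_nyZ$, where $Z=A_n^{-1}u$ and $n=e(u)$. Both $\phi_t$ and $\phi_m$ are the translation by $1$ on $[1,\infty)$, so the letters of $A_n$ have ranks $1,\ldots,n$. We factor $u=pB_0$ and $A_n=p'B_0$ as ranked strings.

\emph{Case 1: $u=tA_K$.} Here $A_n=mA_K$. Take $p=t$, $p'=m$ and $B_0=A_K$. Both $p$ and $p'$ have rank $1$, and the ranks in $B_0$ are $2,\ldots,n$. We have $\cost(tA_Kyd)=1$ and $\cost(mA_Kyd)=0$, as required in (b).

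\emph{Case 2: $u=\bar tmA_K$.} Here $n=K$. Take $p=\bar tm$, $p'=\lambda$ and $B_0=A_K$. Both letters of $p$ have rank $0$, and the ranks in $B_0$ are $1,\ldots,n$. This gives (a).

\emph{Case 3: $u=xA_k$.} Write $\alpha=\alpha(x)$ and $\beta=\beta(x)$. In $u$, the $i$th letter of $A_k$ has rank $\phi_x(i)$. This is smaller than $\alpha$ for $i<\beta$, and equals $i+e(x)$ for $i\geq\beta$. Let $B_0$ consist of the last $k-\beta+1=n-\alpha+1$ letters. They are the same in $u$ and in $A_n$, and have ranks $\alpha,\ldots,n$ in both. All ranks in $p$ are smaller than $\alpha$, and the ranks in $p'$ are $1,\ldots,\alpha-1$. If $x\neq m$, then $x$ has rank $\alpha-\frac12$, which gives (a). If $x=m$, then $p=m$, $1\leq k\leq K+1$ and $k\neq K$. Hence $A_n=tA_k$ and $p'=t$, and both $p$ and $p'$ have rank $1$. We have $\cost(mA_kyd)=2$ and $\cost(tA_kyd)=1$, as required in (b).

In each case, all marks in $u$ are at most $n$, and they include $1,\ldots,n$. Both $\phi_u$ and $\phi_{A_n}$ are the translation by $n$ on $[0,\infty)$. Hence the displayed occurrence of $y$ has the same marks in $l$ and $r$, and its rank is $n+\theta(y)>n$. Put $B:=B_0y$.

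It remains to consider $Z$. The two letters of $t\bar t$ have equal ranks, and so do those of $m\bar m$. Hence, in the string $A_nZ=A_nA_n^{-1}u$, the marks in $A_nA_n^{-1}$ are $1,\ldots,n$, and the marks in $u$ are the same as in $l$. Inserting $y$ after $A_n$ applies $\phi_{y_n}$ to the marks in $Z$, because $A_ny=y_nA_n$ in $D(X,\emptyset)$. This map fixes all numbers up to $n$. Thus the marks in $Z$ are at most $n$, and all marks in $r$ are marks in $l$.
\end{proof}

Let $P$ be a finite set of real numbers, $w$ a ranked string with ranks in $P$, and $c$ an unranked string, called the \emph{context}. We define $\mu_P(w,c)$ by induction on $|P|$. If $P$ is empty, it is $0$. Otherwise, let $P':=P\setminus\{\max P\}$ and write $w=w_0a_1w_1\cdots a_kw_k$, where $a_1,\ldots,a_k$ are the letters of rank $\max P$. Put
\[
\mu_P(w,c):=\bigl(k,\ \gamma,\ \mu_{P'}(w_0,a_1c),\ \ldots,\ \mu_{P'}(w_{k-1},a_kc),\ \mu_{P'}(w_k,c)\bigr),
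\]
where $\gamma:=\cost(a_kc)$ if $k>0$, and $\gamma:=0$ if $k=0$. These tuples are compared lexicographically. Tuples with the same first entry have the same length, so this ordering is well-founded for each $P$, by induction on $|P|$.

\begin{lem}\label{lem:compare}
Let $(l,r)$ be decreasing, and let $UlV$ and $UrV$ be ranked strings with ranks in $P$. Then $\mu_P(UlV,\lambda)>\mu_P(UrV,\lambda)$.
\end{lem}
\begin{proof}
Use the notation of Definition~\ref{defn:decreasing}, and let $\rho$ be the largest rank in $p$. No rank in $p'$ exceeds $\rho$. We follow the recursion that defines $\mu_P$, always passing to the segment that contains $p$ on one side and to the corresponding segment on the other side.

As long as the current maximal rank exceeds $\rho$, the letters of that rank are the same on both sides. Hence the first two entries of the tuples agree, and so do the entries of all earlier segments. It therefore suffices to compare the entries of the two selected segments, which have the same context.

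Suppose that $B$ is nonempty. When the maximal rank is that of the last letter $b$ of $B$, the selected segments end just before $b$, and $b$ is put in front of the context. Thus $Z$ and $V$ are discarded before any rank in $Z$ becomes maximal. At each later stage there are two possibilities. If the maximal rank is that of the last remaining letter of $B$, then this letter moves to the front of the context. Otherwise, the selected segments are the last ones and the context does not change. When the maximal rank reaches $\rho$, we are therefore comparing strings $U'p$ and $U'p'$ in a context $Bd$. In case (a), the first entry decreases. In case (b), the first entries agree and the second entry decreases.

If $B$ is empty, then $Z$ is empty and (a) holds. At rank $\rho$ we are comparing strings $U'pV'$ and $U'p'V'$, and the first entry decreases.
\end{proof}

\begin{lem}\label{lem:termination}
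The system $\mathfrak R$ is terminating.
\end{lem}
\begin{proof}
A Diagram step rewrites the diagram of a string by $\rightarrow_R$. By Lemma~\ref{lem:sound}, the other steps preserve the $\sim$-class of the diagram. By (C1), a derivation contains only finitely many Diagram steps. Hence it suffices to consider a derivation by Cancellation and Ascent.

Let $P$ be the set of marks in its first string. In a step $UlV\rightarrow UrV$, we have $\phi_l=\phi_r$, so the ranks and marks in $U$ and $V$ do not change. Those in $l$ and $r$ are the images under the increasing map $\phi_U$ of the ones considered in Lemma~\ref{lem:shape}. By that lemma, all marks in the derivation lie in $P$. By Lemma~\ref{lem:compare}, $\mu_P(\,\cdot\,,\lambda)$ decreases at every step, so the derivation is finite.
\end{proof}

\section{Convergence}\label{sec:convergence}
We show that an irreducible string differs from a sorted string only in its initial climb. For $n<0$, put $A_n:=t^n$.

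\begin{lem}\label{lem:irreducible}
Every $\mathfrak R$-irreducible string is either $t^n$ or $A_nW$, where $n\in\Z$ and $W$ is a sorted string that begins with a node.
\end{lem}
\begin{proof}
An irreducible string that contains a node has the form
\[
t^{n_0}\,y^1\,t^{n_1}\cdots y^k\,t^{n_k}\qquad(k\geq1,\ y^i\in Y,\ n_i\in\Z).
\]
Since $tA_K\in\mathcal U$, we have $n_i\leq K$ for $i<k$. Call $i$ a \emph{rise} if $1\leq i<k$ and $n_i\geq\beta(y^i)$. The rises are the places at which Exchange applies to the diagram of the string.

Let $i$ be a rise. Then $y^it^{n_i}=y^iA_{n_i}$ is followed by a node, so it is not in $\mathcal U$. Hence $y^it^{n_i}=mt^K$. Since $\bar tA_{K+1}\in\mathcal U$, we have $n_{i-1}\geq0$. Suppose that $i>1$ and $n_{i-1}<\beta(y^{i-1})$. Then
\[
y^{i-1}t^{n_{i-1}}mt^K=y^{i-1}A_{n_{i-1}+K+1}
\]
is in $\mathcal U$ and is followed by a node, which is impossible. Thus $i-1$ is also a rise if $i>1$.

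It follows that the rises are $1,\ldots,j$ for some $j$ with $0\leq j<k$. The prefix before $y^{j+1}$ is $t^{n_0}(mt^K)^j$, where $n_0\leq K$, and $n_0\geq0$ if $j>0$. This prefix is $A_n$ for $n=n_0+j(K+1)$. The remaining string $W$ has no rise, and neither Cancellation nor Diagram applies to it. Hence it is sorted.
\end{proof}

\begin{thm}\label{thm:main}
Let $X$ be a signature and $R$ a complete set of tight rules. Then $\mathfrak R$ is a finite convergent presentation of $D(X,R)$ over the alphabet $X\cup\{m,\bar m,t,\bar t\}$. The monoid of diagrams with nodes in $X$, modulo Exchange and the translates of $R$, embeds into $D(X,R)$.
\end{thm}
\begin{proof}
By (S1) and Lemmas~\ref{lem:sound} and~\ref{lem:termination}, it suffices to show that an irreducible string is determined by the element that it represents. The string $t^n$ represents an element whose normal diagram is empty, and this element determines $n$.

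Consider an irreducible string $A_nW$ as in Lemma~\ref{lem:irreducible}, where $W$ begins with the node $y$. We claim that its normal diagram begins with $y_n$. Suppose that $A_n$ contains $j$ letters $m$. The diagram of $A_nW$ is $m_{i_1}\cdots m_{i_j}w$, where $w$ is normal and begins with $y_{n-j}$, and $i_1<\cdots<i_j<n-j$. Applying Lemma~\ref{lem:first} to these $j$ letters from right to left proves the claim.

Thus the element represented by $A_nW$ is not a power of $t$, and it determines $n$. Since $A_n$ represents a unit, the element represented by $W$ is also determined. As $W$ is sorted, this determines $W$.

The last assertion follows from Lemma~\ref{lem:infinite}, because the reduction of a diagram with nodes in $X$ uses only Exchange and $\rightarrow_R$.
\end{proof}

Recall from~\cite{GubaSapir1997a} that the \emph{diagram group} of a semigroup presentation at a nonempty word $w$ consists of the derivations from $w$ to $w$. They are taken modulo the interchange of independent steps and the cancellation of a step with its inverse.

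\begin{cor}\label{cor:diagram}
Every diagram group over a finite semigroup presentation embeds into an FC group.
\end{cor}
\begin{proof}
For each relation $u\approx v$, take a node $x$ with $|u|$ inputs and $|v|$ outputs, and a node $\bar x$ with $|v|$ inputs and $|u|$ outputs. The rules $x_0\bar x_0\rightarrow\lambda$ and $\bar x_0x_0\rightarrow\lambda$ are tight. They reduce the number of nodes from $X$ and have trivial critical pairs, so they form a complete set $R$. By Theorem~\ref{thm:main}, $D(X,R)$ is an FC group.

Recording the relation, direction and position of each step defines a homomorphism from the diagram group to $D(X,R)$. On the record of a derivation, Exchange interchanges two independent steps, and $\rightarrow_R$ cancels a step with its inverse. By Lemma~\ref{lem:infinite}, a derivation in the kernel is reduced to the empty derivation by these operations. Hence the kernel is trivial.
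\end{proof}

The dependence of the cost of $m$ on its context cannot be replaced by a precedence on the letters.

\begin{prop}\label{prop:order}
No total reduction ordering orients all rules of $\mathfrak R$.
\end{prop}
\begin{proof}
Suppose that $\succ$ is such an ordering. Every string $Z$ satisfies $Z\succeq\lambda$, since otherwise $\lambda\succ Z\succ Z^2\succ\cdots$. The Ascent rule with $u=tA_K$ and $y=m$ gives $t\,t^Km\succ m\,t^Km$, so $t\succ m$ by totality. The Ascent rule with $u=mA_1$ and $y=m$ gives $m\,tm\succ t\,tm$, so $m\succ t$. This is a contradiction.
\end{proof}

\section{Wreath Products}\label{sec:wreath}
Let $M$ be presented by a finite convergent system $R_M$ over an alphabet $X$. Regard each letter of $X$ as a node with one input and one output. Giving all letters the index $0$ turns $R_M$ into a set $R$ of tight rules of type $1\rightarrow1$. We write $D(M):=D(X,R)$.

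\begin{lem}\label{lem:unary}
The set $R$ is complete. Hence $D(M)$ is an FC monoid.
\end{lem}
\begin{proof}
Condition (C2) follows from the confluence of $R_M$. For (C1), note that $\phi_x$ is the identity for $x\in X$. In a diagram, label an occurrence of $x_i$, $x\in X$, that follows a prefix $v$ by the interval $\phi_v([i,i+1])$. For an interval $J$, let $w_J\in X^*$ be the sequence of nodes with label $J$. Exchange and Dipole preserve the label of every such occurrence, and two nodes from $X$ that are exchanged have different labels. Hence every $w_J$ is invariant under $\sim$. A step of $\rightarrow_R$ rewrites one nonempty $w_J$ by $R_M$ and preserves the others. Only finitely many $w_J$ are nonempty at the start, and $R_M$ terminates. This proves (C1).
\end{proof}

The monoid $D(M)$ already contains $M\wr\Z$. To obtain other acting groups, we use its automorphisms. Call an increasing piecewise linear homeomorphism between intervals \emph{dyadic} if its slopes are powers of $2$, its breakpoints form a discrete set of dyadic rationals, and it maps dyadic rationals to dyadic rationals. Thompson's group $F$ consists of the dyadic homeomorphisms of $\R$ that are integer translations near $-\infty$ and near $+\infty$. We need the following standard facts~\cite{CFP1996,BelkBrown2005}, in which a string $w$ stands for $\phi_w$.
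\begin{itemize}
\item[(F1)] The group $F$ is generated by $t$ and $m$. It is presented by the two relations saying that $\bar tm$ commutes with $m_1$ and with $m_2$.
\item[(F2)] The subgroup fixing $(-\infty,0]$ pointwise is generated by $m_0$ and $m_1$.
\item[(F3)] Any two nondegenerate compact intervals with dyadic endpoints are related by a dyadic homeomorphism.
\end{itemize}

\begin{lem}\label{lem:power}
Let $M$ be an FC monoid, and let $Q$ be a finite group or a finitely generated free group. There are an FC monoid $E$, an action of $Q\times\Aut(M)$ on $E$ by automorphisms, and an equivariant embedding $M^{(Q)}\rightarrow E$. Here $\Aut(M)$ acts on every coordinate of $M^{(Q)}$. If $M$ is a group, then so is $E$.
\end{lem}
\begin{proof}
If $Q$ is finite, take $E:=M^{(Q)}$ and use (S3). If $Q$ is free of rank $r$, take $E:=D(M)$. It is generated by units if $M$ is a group.

The two relations in (F1) follow from Exchange, and $w\mapsto\phi_w$ is well defined on $E$. Hence we may identify $F$ with the subgroup of $E$ generated by $t$ and $m$. By (F2), its translate and its mirror image, the subgroup of $F$ fixing $[0,1]$ pointwise is generated by
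\[
m_1,\qquad m_2,\qquad \bar t\,m_{-1},\qquad \bar t\,m_{-2}.
\]
By Exchange, these four elements commute with every letter of $X$.

Call a dyadic homeomorphism $\chi$ from $[0,1]$ onto an interval a \emph{chart}. By (F3), it extends to some $f\in F$. For $a\in M$, put $a^\chi:=faf^{-1}$. By the previous paragraph, this does not depend on $f$. We have $f'a^\chi f'^{-1}=a^{f'\circ\chi}$ for all $f'\in F$.

Let $\chi_1,\ldots,\chi_k$ be charts whose images have pairwise disjoint interiors, listed from top to bottom. By (F3), there are $f\in F$ and integers $n_1>\cdots>n_k$ with $\chi_i(s)=f(s+n_i)$ for $s\in[0,1]$. Here we take $n_i-n_{i+1}=1$ if the two images touch, and $n_i-n_{i+1}=2$ otherwise. The copies $t^{n_i}Mt^{-n_i}$ commute by Exchange. If we write $R_M$-irreducible strings at the indices $n_1,\ldots,n_k$, in this order, then we get a normal diagram. Therefore,
\begin{equation}\label{eq:product}
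(a_1,\ldots,a_k)\mapsto a_1^{\chi_1}\cdots a_k^{\chi_k}\quad\text{is an embedding of $M^k$ into $E$.}
\end{equation}

Let $\overline T$ be the group of dyadic homeomorphisms of $\R$ that commute with $s\mapsto s+1$. It normalizes $F$. For $g\in\overline T$, define $\Phi_g$ on generators by
\[
\Phi_g(f):=gfg^{-1}\quad(f\in F),\qquad \Phi_g(a):=a^{g|_{[0,1]}}\quad(a\in M).
\]
It sends the expression $faf^{-1}$ to $a^{(g\circ f)|_{[0,1]}}$. We check the defining relations of $E$. Those that lie within $F$ or within $M$ are clearly preserved. An Exchange relation with exactly one node $x\in X$ is equivalent to an equation $fxf^{-1}=f'xf'^{-1}$ in which $f$ and $f'$ agree on $[0,1]$, so it is preserved. An Exchange relation with two nodes from $X$ says that two elements $x^\chi$ and $y^{\chi'}$ commute, where the images of the charts have disjoint interiors. The same is true of $g\circ\chi$ and $g\circ\chi'$, so this relation is preserved by~\eqref{eq:product}.

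Thus $\Phi_g$ is an endomorphism with $\Phi_g(a^\chi)=a^{g\circ\chi}$, and $g\mapsto\Phi_g$ is an action of $\overline T$ by automorphisms. Moreover, every automorphism of $M$ extends to $E$ by fixing $F$. These extensions commute with all $\Phi_g$.

Finally, choose pairwise disjoint nondegenerate closed intervals $J,I_1^{\pm},\ldots,I_r^{\pm}$ in $(0,1)$ with dyadic endpoints. If $I_i^-=[b,b']$ and $I_i^+=[c,c']$, use (F3) to choose $g_i\in\overline T$ that maps $[b',b+1]$ onto $[c,c']$ and $[b+1,b'+1]$ onto $[c',c+1]$. Then $g_i^{\pm1}$ maps the complement of $I_i^{\mp}+\Z$ into $I_i^{\pm}+\Z$. By induction on the length, every nonempty reduced word in the $g_i^{\pm1}$ maps $J$ into one of the sets $I_i^\pm+\Z$, which are disjoint from $J$. Hence $g_1,\ldots,g_r$ freely generate a copy of $Q$, and the intervals $g(J)$, $g\in Q$, are pairwise disjoint. Let $\chi$ be a chart with image $J$. Sending $a$ in coordinate $g$ to $a^{g\circ\chi}$ is equivariant, and it defines an embedding by~\eqref{eq:product}.
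\end{proof}

An action of a normal subgroup need not extend to the whole group. The next lemma enlarges the monoid so that it does, without losing the finite convergent presentation.

\begin{lem}\label{lem:induce}
Let $N$ be a normal subgroup of a group $H$ such that $N$ and $Q:=H/N$ are FC groups. Let $N$ act on an FC monoid $E$ by automorphisms $a\mapsto{}^na$. Then there is an FC monoid $E'$ that contains $E$ as a submonoid and $H$ as a group of units, with $nan^{-1}={}^na$ for $n\in N$ and $a\in E$. If $E$ is a group, then so is $E'$. If $N=H$, then $E'=E\rtimes H$, and if $E$ is trivial, then $E'=H$.
\end{lem}
\begin{proof}
Let $C$ be the monoid generated by symbols $(h,a)$ with $h\in H$ and $a\in E$, subject to
\[
(h,1)=1,\qquad (h,a)(h,b)=(h,ab),\qquad (hn,a)=(h,{}^na)\quad(n\in N).
\]
It is the free product of copies of $E$ indexed by $Q$. The group $H$ acts on $C$ by left multiplication in the first component. Put $E':=C\rtimes H$, and identify $a\in E$ with $(1,a)$. It only remains to give a finite convergent presentation of $E'$.

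Take finite convergent presentations of $E$, $N$ and $Q$ over disjoint alphabets, and lift every $Q$-letter to an element of $H$. The three alphabets together generate $E'$. We use the rules for $E$ and for $N$. For each rule $l\rightarrow r$ for $Q$, we use $l\rightarrow r\nu$, where $\nu$ is an $N$-string that makes the rule true in $H$. For all $N$-letters $n$, $E$-letters $a$ and $Q$-letters $q$, we add
\[
n\,a\rightarrow w_{n,a}\,n,\qquad n\,q\rightarrow q\,v_{n,q},
\]
where the $E$-string $w_{n,a}$ represents ${}^na$ and the $N$-string $v_{n,q}$ represents $q^{-1}nq$. All these rules hold in $E'$.

Consider a derivation. The subsequence of $Q$-letters changes only when a rule $l\rightarrow r\nu$ is applied, and then it is rewritten by the system for $Q$. After finitely many steps, the $Q$-letters therefore cut the string into a fixed number of segments. Each segment receives letters only from its left neighbor. By induction from the left, it suffices to show that a segment that receives no letters changes only finitely often. Its subsequence of $N$-letters can only be rewritten or lose its last letter, so it is eventually constant by (S2). The $N$-letters then cut the segment into a fixed number of $E$-strings. Each of these can be rewritten, lose its first letter, or receive letters from its right neighbor. By (S2) and induction from the right, only finitely many further steps are possible. Thus the system terminates.

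An irreducible string has the form $q_0a_1q_1\cdots a_kq_k\,\nu$. Here the $q_i$, the $a_i$ and $\nu$ are irreducible strings for $Q$, $E$ and $N$, respectively, and $a_1,\ldots,a_k,q_1,\ldots,q_{k-1}$ are nonempty. A nonempty irreducible string does not represent the identity. Hence the component of this element in $C$,
\[
(q_0,a_1)(q_0q_1,a_2)\cdots(q_0\cdots q_{k-1},a_k),
\]
is a reduced product in the free product. It determines $k$ and the images of $q_0,\ldots,q_{k-1}$ in $Q$. It therefore determines these strings, and then also the strings $a_i$. The component in $H$ now determines $q_k$ and $\nu$. The lemma follows from (S1).
\end{proof}

\begin{defn}
Let $\mathcal P$ be the class of groups $H$ with a series $1=H_0\trianglelefteq H_1\trianglelefteq\cdots\trianglelefteq H_d=H$ in which every factor $H_i/H_{i-1}$ is finite or finitely generated free.
\end{defn}

\begin{thm}\label{thm:wreath}
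Let $M$ be a submonoid of an FC monoid, and let $H$ be a subgroup of a group in $\mathcal P$. Then $M\wr H$ embeds into an FC monoid. If $M$ is a subgroup of an FC group, then $M\wr H$ embeds into an FC group.
\end{thm}
\begin{proof}
Embeddings of $M$ and $H$ induce an embedding of their wreath product. Hence we may assume that $M$ is an FC monoid (resp.\ an FC group) and $H\in\mathcal P$. By Lemma~\ref{lem:induce} with trivial $E$, every group in $\mathcal P$ is an FC group.

We show by induction on the length of the series that $H$ acts on an FC monoid $E$ by automorphisms, with an equivariant embedding $M^{(H)}\rightarrow E$. This suffices, since $M\wr H$ then embeds into $E\rtimes H$, which is an FC monoid by Lemma~\ref{lem:induce}. If $H$ is trivial, take $E:=M$.

Otherwise, let $N:=H_{d-1}$ and $Q:=H/N$. By the induction hypothesis, $M^{(N)}$ embeds equivariantly into an FC monoid $E_1$. Let $\iota:M\rightarrow E_1$ be the coordinate at the identity. Lemma~\ref{lem:induce} gives an FC monoid $E_2$ that contains $E_1$ and $H$. In $E_2$, the copies $n\,\iota(M)\,n^{-1}$, $n\in N$, generate their restricted direct product.

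Apply Lemma~\ref{lem:power} to $E_2$ and $Q$. We obtain an FC monoid $E$ that contains $E_2^{(Q)}$, with coordinates $\kappa_q:E_2\rightarrow E$. Let $h\in H$ act on $E$ through the element of $Q\times\Aut(E_2)$ formed by $hN$ and conjugation by $h$. This is an action of $H$, and
\[
h\cdot\kappa_q(b)=\kappa_{hq}(hbh^{-1})\qquad(q\in Q,\ b\in E_2).
\]
For $h\in H$, define $\iota_h:M\rightarrow E$ by $\iota_h(a):=\kappa_{hN}(h\,\iota(a)\,h^{-1})$. Then $h'\cdot\iota_h(a)=\iota_{h'h}(a)$.

Fix a coset $\tau N$. The copies $\iota_h(M)$ with $h\in\tau N$ are the images of the copies $n\,\iota(M)\,n^{-1}$ under the embedding $b\mapsto\kappa_{\tau N}(\tau b\tau^{-1})$. Hence they generate their restricted direct product inside the coordinate $\tau N$ of $E_2^{(Q)}$. Distinct cosets use distinct coordinates. Thus the maps $\iota_h$ combine to an equivariant embedding $M^{(H)}\rightarrow E$. If $M$ is a group, then every monoid in this construction is a group.
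\end{proof}

\begin{cor}\label{cor:classes}
The conclusions of Theorem~\ref{thm:wreath} hold if $H$ is virtually polycyclic, or if a subgroup of finite index in $H$ embeds into a braid group or into a finitely generated right-angled Artin group.
\end{cor}
\begin{proof}
Polycyclic groups are in $\mathcal P$. Pure braid groups are iterated extensions of finitely generated free groups~\cite{Artin1947}, so braid groups are in $\mathcal P$. Every finitely generated right-angled Artin group embeds into a pure braid group~\cite{KimKoberda2015}. Finally, if a subgroup of index $k$ in $H$ embeds into $G\in\mathcal P$, then the action on its cosets embeds $H$ into $G^k\rtimes S_k$, which is in $\mathcal P$.
\end{proof}

\begin{cor}\label{cor:examples}
(i) Every free inverse monoid of finite rank embeds into an FC monoid.\\
(ii) Every lamplighter group $G\wr\Z^d$, where $G$ is finite or finitely generated abelian, embeds into an FC group.\\
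(iii) Let $L$ be a normal subgroup of a free group $\mathbb F_r$ of finite rank $r$, such that $\mathbb F_r/L$ embeds into a group in $\mathcal P$. Then $\mathbb F_r/[L,L]$ embeds into an FC group. In particular, this holds for the free metabelian group of rank $r$.
\end{cor}
\begin{proof}
(i) By Munn's theorem~\cite{Munn1974}, two strings are equal in the free inverse monoid of rank $r$ if and only if their paths from $1$ in the Cayley tree of $\mathbb F_r$ have the same endpoint and use the same set of edges. This embeds the monoid into $M\wr\mathbb F_r$, where $M$ is the finite monoid of subsets of $\{1,\ldots,r\}$ under union. Part (ii) is immediate, since $G$ is an FC group. For (iii), $\mathbb F_r/[L,L]$ embeds into $\Z^r\wr(\mathbb F_r/L)$ by the theorem of Magnus~\cite{Magnus1939}.
\end{proof}

\section{Related Work}
Bauer~\cite{Bauer1985} showed that every decidable word problem can be solved by rewriting with auxiliary letters if the rules may be applied in several phases. Dei\ss~\cite{Deiss1992} obtained embeddings into finite convergent conditional presentations. These results apply to all finitely generated monoids with a decidable word problem, but they change the notion of rewriting. Theorems~\ref{thm:main} and~\ref{thm:wreath} apply to fewer monoids and give ordinary systems that are convergent on all strings.

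The class of FC groups is known to be closed under extensions~\cite{GrovesSmith1993} and finite graph products~\cite{HermillerMeier1995}, and Gray and Linton~\cite{GrayLinton2026} have recently proved a combination theorem for finite graphs of groups. These constructions combine finitely many pieces, whereas a wreath product with an infinite group needs infinitely many commuting copies. Lemma~\ref{lem:induce} is a variant of the argument for extensions, and the induction in Theorem~\ref{thm:wreath} is modeled on the Kaloujnine--Krasner embedding. For groups, the homological obstructions to an embedding have been removed by the higher Higman embedding theorems of Bartholdi and Mikhailov~\cite{BartholdiMikhailov2026} and OpenAI~\cite{OpenAI2026}. Their universal groups have undecidable word problems, so they are not FC groups.

Rewriting on planar diagrams was developed by Burroni~\cite{Burroni1993} and Lafont~\cite{Lafont2003}, who work modulo the interchange of independent nodes. Orienting that interchange is a standard source of normal forms~\cite{GubaSapir1997a}. Placing commuting copies of a group on parallel wires is the idea of the diagram products of Guba and Sapir~\cite{GubaSapir1999}. For $X=\emptyset$, the monoid $D(X,\emptyset)$ is Thompson's group $F$, and the pointer is that of the forest diagrams of Belk and Brown~\cite{BelkBrown2005}. In this case the sorted strings are essentially the regular normal forms of Guba and Sapir~\cite{GubaSapir1997b}, whose rewriting system is infinite. Corwin et al.~\cite{Corwin2018} gave a bounded regular prefix-rewriting system for $F$. The action of $\overline T$ on $F$ is part of Brin's description of $\Aut(F)$~\cite{Brin1996}. The proof of termination combines the wreath product ordering~\cite{Sims1994} with labels in the spirit of Zantema's semantic labelling~\cite{Zantema1995}.

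\section{Conclusion}
This paper has shown that a complete set of tight diagram rules, together with the infinitely many equations that interchange independent nodes, can be handled by a finite convergent string rewriting system with four extra letters. As a consequence, the class of monoids that embed into FC monoids is closed under restricted wreath products with subgroups of groups in $\mathcal P$. It contains the free inverse monoids and free metabelian groups of finite rank, and the diagram groups over finite presentations.

The general embedding question remains open. The present method does not handle the braid relation between crossings of wires, which is not tight, and it does not decide whether a single FC monoid contains all finite groups. It is also open whether the monoids of Corollary~\ref{cor:examples} embed into monoids whose finite convergent systems are compatible with the length-lexicographic ordering. Proposition~\ref{prop:order} excludes this only for the systems constructed here.

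\end{document}
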